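# On the Sample Complexity of Reinforcement Learning with Polynomial Bases: Sharp Thresholds for the Curse of Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares policy evaluation with polynomials of degree $M$ in $d$ variables under Gaussian exploration. Goyal, Chakravorty, Wang and Mohamed gave a factorial-exponential number of samples that suffices to control the variance when $d=1$. We prove matching necessary and sufficient conditions. For all $M$ and $d$, we find an explicit threshold at which the variance reaches its large-sample value. The threshold is $e^{2M+O(M^{1/3})}$ in fixed dimension, and for $d=1$ the transition follows an Airy kernel law. In fixed dimension, a fixed variance tolerance takes $(2.079\ldots)^{M+o(M)}$ samples in the Hermite basis, and $\exp[(1+o(1))(2dM^2/\sigma_X^2)^{1/3}]$ samples in the monomial basis. The main tool is a converse to the matrix Chernoff bound that holds for any basis and any sampling distribution.

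## I. Introduction

Dynamic Programming on a continuous state space is usually made finite by expanding the cost-to-go in $N$ basis functions. Reinforcement Learning (RL) then fits the coefficients to $R$ simulated transitions. For polynomials of degree $M$ in $d$ variables, $N=\binom{M+d}{d}$, and the requirement $R\ge N$ expresses the curse of dimensionality.

Goyal et al. [1] identified a second obstacle, which they named the "Curse of Variance". Their Theorem 1 treats a scalar state drawn from $\mathcal N(0,\sigma_X^2)$. It bounds the error covariance once $R$ exceeds a multiple of $[(4M-1)!!-(2M-1)!!^2]\sigma_X^{4M}$. They deduce sample sizes $e^{(2+o(1))M\log M}$ for monomials and $16^{M+o(M)}$ for Hermite polynomials. Sharma and Chakravorty [2] extended the analysis to model identification. Both works apply normal approximations to the entries of the empirical Gram matrix, and obtain sufficient sample sizes. However, the error covariance can be small long before those entries converge, so the true size of the curse was left undetermined.

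The strongest applicable bounds that we know come from random matrix theory. Oliveira's lower tail inequality [3], with the hypercontractive estimate $Ep^4\le 9^M(Ep^2)^2$, shows that $O(9^MN)$ samples keep the Hermite Gram matrix bounded below. Results under weaker moment assumptions [4], [5] can lower the base, and again give sufficient conditions of the form $C^MN$. Mourtada [6] expresses the minimax regression risk through leverage scores.

In approximation theory, Cohen, Davenport and Leviatan [7] obtained a sufficient condition from the supremum of the inverse Christoffel function. That supremum is infinite here, and Hampton and Doostan [8] used a truncated version. Tang and Zhou [9] observed the instability of Hermite least squares numerically. The closest two-sided result is that of Xu and Zhang [10], for univariate Jacobi weights on a bounded interval. We are not aware of matching bounds for Gaussian sampling, even when $d=1$.

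The contributions of this paper are the following.

1. For any basis and sampling distribution, one truncated covariance determines, up to a logarithm, how many samples keep the Gram matrix bounded below (Proposition 1). The necessity is the new part.
2. For Gaussian sampling, we locate this threshold for all $M$ and $d$ (Theorem 1) and compute its growth (Proposition 2).
3. For $d=1$, we find the limiting shape of the transition (Proposition 3).
4. In every fixed dimension, we find the exact leading term of $\log R$ for the question posed in Theorem 1 of [1], in both polynomial bases considered there (Theorem 2).

**Outline of Paper.** Section II states the problem. Section III determines the threshold, and Section IV treats a prescribed variance tolerance. Section V discusses the implications. All proofs are in the Appendix.

## II. Problem Formulation

***System Model:*** A fixed policy gives closed loop dynamics $x_{t+1}=f(x_t)$ on $\mathbb R^d$. Its cost-to-go satisfies $J_t(x)=c_t(x)+J_{t+1}(f(x))$. As in Theorem 1 of [1], we study one backward step.

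***Computing Model:*** States $x_1,\dots,x_R$ are drawn independently from a distribution $\mu$, and we observe $J_t(x_i)+v_i$. The $v_i$ are i.i.d., independent of the states, with mean zero and variance $\sigma_v^2>0$. Write $\|p\|^2=E[p(x)^2]$ for $x\sim\mu$, and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** $J_t$ lies in an $N$-dimensional space $V\subset L^2(\mu)$ with basis $\phi=(\phi^1,\dots,\phi^N)'$.

***The Least Squares Error:*** Given the states, the least squares coefficients have covariance $P^R=\sigma_v^2(\sum_i\phi(x_i)\phi(x_i)')^{-1}$. Thus

$$\|P^R\|=\sigma_v^2\sup_{p=\alpha'\phi\ne0}\frac{|\alpha|^2}{\sum_i p(x_i)^2},\tag{1}$$

with value $\infty$ in the singular case. The part that does not depend on the basis is

$$\lambda_R=\min_{p\in V,\ \|p\|=1}\frac1R\sum_{i=1}^Rp(x_i)^2 .$$

With $\mathcal G=E[\phi\phi']$, we have $P^R\preceq\sigma_v^2(R\lambda_R)^{-1}\mathcal G^{-1}$, and no smaller multiple of $\mathcal G^{-1}$ works. So $1/\lambda_R$ is the worst-case ratio of the variance to its large-sample value.

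**Assumption 2.** $\mu=\mathcal N(0,\sigma_X^2I_d)$, and $V$ consists of all polynomials of total degree at most $M\ge1$.

Assumption 2 is in force everywhere except in Proposition 1. We rescale the state so that $\mu=\mathcal N(0,I_d)$. The monomial basis then becomes $\{(\sigma_Xx)^\nu\}_{|\nu|\le M}$. The orthonormal Hermite basis is denoted $\{h_\nu\}_{|\nu|\le M}$.

## III. Variance of Policy Evaluation

We begin with general $V$ and $\mu$. Define

$$k(x)=\max_{p\in V,\ \|p\|=1}p(x)^2,\qquad \theta(L)=\min_{p\in V,\ \|p\|=1}E[p^2\,1_{\{k\le L\}}].$$

For any orthonormal basis, $k=|\phi|^2$. This is the inverse Christoffel function.

**Proposition 1.** *For all $R\ge1$ and $L,\epsilon>0$:*

*(a)* $\ \mathrm{Prob}(\lambda_R<\theta(L)-\epsilon)\le N e^{-\epsilon^2R/(2L)}$;

*(b)* $\ E[\min(\lambda_R,1)]\le\big(\sqrt{\theta(L)}+3\sqrt{R/L}\big)^2$.

*Proof:* See Appendix.

Part (a) is the known Chernoff argument of [7], [8]. Part (b) shows that truncation loses essentially nothing. Samples with $k(x_i)\gg R$ do not help, because one small change of the test function cancels their contribution.

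To use this under Assumption 2, we need to know how far from the origin a polynomial can carry its mass, and how $k$ varies there. Put

$$r_*=\sqrt M+\sqrt{M+d}.$$

**Lemma 1.** *(a) If $p\in V$, $\|p\|=1$ and $s>0$, then*
$$E[p^2\,1_{\{|x|>r_*+sM^{-1/6}\}}]\le e^{-s^{3/2}}.$$
*(b) Some $p\in V$ with $\|p\|=1$ satisfies $E[p^2(|x|-r_*)^2]\le C_0M^{-1/3}$, where $C_0$ is an absolute constant.*

*Proof:* See Appendix.

In one variable, such restricted range inequalities go back to Freud and to Mhaskar and Saff; see [11]. Here we need uniformity in $d$.

**Lemma 2.** *We have $k(x)=K_M(|x|^2)$, where*
$$\sum_{j\ge0}K_j(y)z^j=\frac{F_y(z)}{1-z},\qquad F_y(z)=(1-z^2)^{-d/2}\exp\frac{yz}{1+z}.\tag{2}$$
*Moreover, $0\le yK_M'(y)\le2MK_M(y)$ for $y\ge0$.*

*Proof:* See Appendix.

Define the threshold and its logarithmic width by

$$\Lambda=K_M(r_*^2),\qquad W=\frac{4M^{5/6}}{r_*}\le2M^{1/3}.$$

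**Theorem 1. Threshold for the RL least squares estimate.** *There is an absolute constant $C$ such that the following holds for all $M,d\ge1$, $s>0$ and $\epsilon,\eta\in(0,1)$.*

*(a) If $R\ge2\epsilon^{-2}\Lambda e^{sW}\log(N/\eta)$, then with probability at least $1-\eta$,*
$$\lambda_R\ge1-e^{-s^{3/2}}-\epsilon .$$

*(b) If $R\le\epsilon^2\Lambda e^{-sW}$, then*
$$E[\min(\lambda_R,1)]\le(C/s+3\epsilon)^2 .$$

*Proof:* See Appendix.

Thus $\Lambda$ samples are necessary and sufficient for $\lambda_R\ge1/2$, up to a constant and the factors $e^{O(W)}$ and $\log N$. Taking $s=2$ and $\epsilon=1/4$ gives a direct replacement for Theorem 1 of [1]. In any basis of $V$,

$$R\ge\max\Big[32\Lambda e^{2W}\log\frac N\eta,\ \frac{2\sigma_v^2\|\mathcal G^{-1}\|}{\delta}\Big]\quad\Longrightarrow\quad \mathrm{Prob}(\|P^R\|\le\delta)\ge1-\eta .$$

### A. Sample Complexity

**Proposition 2.** *(a) If $d$ is fixed, then $\log\Lambda=2M+O(M^{1/3})$.*

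*(b) If $M\to\infty$ and $d/M\to\kappa\in[0,\infty)$, then*
$$\frac{\log\Lambda}{M}\to\Psi(\kappa):=\inf_{0<t<1}\Big[-\log t-\frac\kappa2\log(1-t^2)+(1+\sqrt{1+\kappa})^2\frac t{1+t}\Big].$$

*(c) If $d\ge16M$, then $\log(\Lambda/N)=2M^{3/2}d^{-1/2}+O(M^2/d)$, with an absolute implied constant.*

*Proof:* See Appendix.

For a scalar state we can also see inside the transition. Let $\mathcal A_s$ be the operator on $L^2(s,\infty)$ with the Airy kernel $\mathcal A(u,v)=\int_0^\infty \mathrm{Ai}(u+t)\mathrm{Ai}(v+t)\,dt$.

**Proposition 3.** *Let $d=1$, $s\in\mathbb R$, $M\to\infty$ and $\log R=2M+2sM^{1/3}+o(M^{1/3})$. Then $\lambda_R\to1-\|\mathcal A_s\|$ in probability.*

*Proof:* See Appendix.

In particular, the order of $W$ cannot be improved when $d=1$.

**Discussion.** In fixed dimension the correct base is $e^2\approx7.39$, in place of $16$ from [1] or $9$ from [3]. Moreover, no bound of the form $C^MN$ is sharp in all dimensions. Such a bound needs $C\ge e^2$, so at $d=M$ it asks for at least $(4e^2)^{M-o(M)}$ samples, where $4e^2\approx29.6$. The true base there is $e^{\Psi(1)}\approx13.25$.

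Proposition 2(c) shows where the two curses separate. If $d\ge M^3$, then $O(N\log N)$ samples suffice. If $M\ll d\ll M^3$, then at least $N\exp[(2-o(1))M^{3/2}d^{-1/2}]$ are needed.

## IV. The Case of a Prescribed Tolerance

The condition $\|P^R\|\le\delta$ can hold well below the threshold $\Lambda$, since a large $R$ can compensate for a small $\lambda_R$. Fix $\eta\in(0,1)$ and define

$$R^*(\delta)=\min\{R:\ \mathrm{Prob}(\|P^R\|\le\delta)\ge1-\eta\}.$$

By (1), this probability is nondecreasing in $R$. For $c>0$, let

$$I(c)=\max_{v\ge0}\Big(v-\frac c2\sinh v\Big)=\begin{cases}\operatorname{arccosh}(2/c)-\sqrt{1-c^2/4},&c<2,\\0,&c\ge2.\end{cases}$$

The function $c-I(c)$ increases continuously and strictly from $-\infty$ to $\infty$.

**Theorem 2.** *Fix $d,\sigma_X,\sigma_v,\eta$ and let $M\to\infty$.*

*(a) **Monomial Basis.** For every fixed $\delta>0$,*
$$\log R^*(\delta)=(1+o(1))\Big(\frac{2dM^2}{\sigma_X^2}\Big)^{1/3}.$$

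*(b) **Hermite Basis.** If $M^{-1}\log(1/\delta)\to b\in\mathbb R$, then $M^{-1}\log R^*(\delta)$ tends to the solution $c$ of $c-I(c)=b$. For fixed $\delta$, this solution is $c=0.732\ldots$, and $e^c=2.079\ldots$.*

*Proof:* See Appendix.

**Discussion.** The growth is superpolynomial in both bases and factorial in neither. The monomial basis needs fewer samples, which reverses the ordering suggested by the bounds of [1]. The reason is that the two coefficient norms measure different errors. Monomial coefficients describe the function on a fixed complex neighborhood of the origin, whereas Hermite coefficients depend on it out to radius $2\sqrt M$.

**Remark 1.** Reweighting the same samples cannot help. By the Gauss–Markov theorem, every linear unbiased estimator has conditional covariance at least $P^R$. Changing the sampling distribution is a different matter: weighted least squares can then be made stable with $O(N\log N)$ samples [12].

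## V. Conclusions and Implications

The Curse of Variance proposed in [1] is real, and Theorems 1 and 2 give its size. The lower bounds also apply within a backward sweep, because an estimate of $J_{t+1}$ built from independent noise adds a positive semidefinite term to $P^R$. If the degree of the basis grows geometrically along the sweep, as polynomial dynamics generally require, the number of samples is therefore doubly exponential in the horizon.

Two limitations remain. First, we do not know whether the factor $\log N$ in Theorem 1(a) can always be removed; for bounded $M$, it can by [3]. Second, as in Theorem 1 of [1], the basis represents $J_t$ exactly and the noise variance does not depend on the state. Truncation error and process noise create further errors that are not analyzed here.

## References

[1] R. Goyal, S. Chakravorty, R. Wang, and M. N. G. Mohamed, "On the convergence of reinforcement learning in nonlinear continuous state space problems," arXiv:2011.10829.

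[2] A. Sharma and S. Chakravorty, "On data-driven model identification for nonlinear optimal control," arXiv:2310.13147.

[3] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[4] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[5] P. Yaskov, "Lower bounds on the smallest eigenvalue of a sample covariance matrix," arXiv:1409.6188.

[6] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," arXiv:1912.10754.

[7] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," arXiv:1111.4422.

[8] J. Hampton and A. Doostan, "Coherence motivated sampling and convergence analysis of least-squares polynomial chaos regression," arXiv:1410.1931; see also arXiv:1408.4157.

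[9] T. Tang and T. Zhou, "On discrete least square projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification," arXiv:1403.6579.

[10] Z. Xu and X. Zhang, "Stability of least squares approximation under random sampling," arXiv:2407.10221.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[12] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, vol. 3, 2017.

[13] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[14] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.

## APPENDIX: Detailed Proofs

### A. Proof of Proposition 1

Take $\phi$ orthonormal, so that $\lambda_R$ is the least eigenvalue of $\mathcal G^R=R^{-1}\sum_i\phi(x_i)\phi(x_i)'$.

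(a) We use the matrix Chernoff bound [13]. If $0\preceq X_i\preceq LI_N$ are independent, $m=\lambda_{\min}(\sum EX_i)$ and $0\le u\le1$, then
$$\mathrm{Prob}\Big(\lambda_{\min}\Big(\sum X_i\Big)\le(1-u)m\Big)\le Ne^{-u^2m/(2L)}.$$
We may assume $\epsilon<\theta(L)$. Take $X_i=\phi(x_i)\phi(x_i)'1_{\{k(x_i)\le L\}}$ and $u=\epsilon/\theta(L)$. The claim follows from $m=R\theta(L)$, $\theta(L)\le1$ and $\sum X_i\preceq R\mathcal G^R$.

(b) We may assume $\rho=R/L\le1$. Let $p=\alpha'\phi$, with $|\alpha|=1$, attain $\theta(L)$. Define
$$z(x)=1_{\{k(x)>L\}}\frac{p(x)}{k(x)}\phi(x),\qquad Z=\sum_iz(x_i),\qquad Z_j=Z-z(x_j).$$
Then $E|z|^2\le1/L$, and Bessel's inequality gives $|Ez|\le\|1_{\{k>L\}}p/k\|\le1/L$. By independence, $E|Z|^2$ and $E|Z_j|^2$ are at most $\rho+\rho^2\le2\rho$.

Put $w=\alpha-Z$. Since $z(x)'\phi(x)=p(x)1_{\{k(x)>L\}}$,
$$w'\phi(x_j)=p(x_j)1_{\{k(x_j)\le L\}}-Z_j'\phi(x_j).$$
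As $Z_j$ is independent of $x_j$, we have $E(Z_j'\phi(x_j))^2=E|Z_j|^2$. Minkowski's inequality gives
$$(E[w'\mathcal G^Rw])^{1/2}\le\sqrt{\theta(L)}+\sqrt{2\rho}.$$
Finally, $1\le|w|+|Z|$ implies
$$\sqrt{\min(\lambda_R,1)}\le(w'\mathcal G^Rw)^{1/2}+|Z|.$$
Take $L^2$ norms and use $2\sqrt2<3$. ∎

### B. Proof of Lemma 1

(a) Define $T_\tau h_\nu=e^{-\tau|\nu|}h_\nu$, so that $\|T_\tau\|=1$. Identify $L^2(\mu)$ with $L^2(dx)$ through multiplication by the square root of the Gaussian density. By Mehler's formula, $T_\tau$ then has kernel
$$\frac{e^{\tau d/2}}{(4\pi\sinh\tau)^{d/2}}\exp\Big(-\frac{(|x|^2+|y|^2)\cosh\tau-2x'y}{4\sinh\tau}\Big).\tag{3}$$

For $0<a<b$, set $\tau=a+b$, $\omega=b-a$ and $\beta=(\coth a+\coth b)^{-1}$. Then $\cosh\tau-2\beta\sinh\tau=\cosh\omega$. Multiplying (3) by $e^{\beta(|x|^2+|y|^2)/2}$ therefore replaces $\cosh\tau$ by $\cosh\omega$. A unitary dilation by $(\sinh\tau/\sinh\omega)^{1/2}$ turns the resulting operator into $e^{(\tau-\omega)d/2}T_\omega$, which has norm $e^{ad}$.

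Let $B_n$ be multiplication by $\min(n,e^{\beta|x|^2/2})$. Since the kernels are positive,
$$\|B_nT_{\tau/2}\|^2=\|B_nT_\tau B_n\|\le e^{ad}.$$
Write $p=T_{\tau/2}q$ with $q\in V$ and $\|q\|^2\le e^{\tau M}$, and let $n\to\infty$. This gives
$$E[e^{\beta|x|^2}p^2]\le e^{(M+d)a+Mb}.$$

Choose $h=M^{1/6}s^{1/2}$, $a=h/\sqrt{M+d}$ and $b=h/\sqrt M$. The last exponent equals $hr_*$. The inequality $\coth y\le1/y+y/3$ gives $1/\beta\le r_*/h+h/\sqrt M$. Hence
$$\frac{hr_*+s^{3/2}}\beta\le\Big(r_*+\frac{s^{3/2}}h\Big)\Big(r_*+\frac{h^2}{\sqrt M}\Big)=(r_*+sM^{-1/6})^2.$$
Markov's inequality for the probability measure $p^2d\mu$ proves (a).

(b) For $M<27$ take $p=1$, and use $E(|x|-\sqrt d)^2\le2$ and $0\le r_*-\sqrt d\le2\sqrt M$.

Let $M\ge27$. Let $\ell_j$ be the normalization in $L^2(\mu)$ of the radial Laguerre polynomial $(-1)^jL_j^{(d/2-1)}(|x|^2/2)$. These polynomials are orthonormal, $\ell_j$ has degree $2j$, and
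$$|x|^2\ell_j=A_{j+1}\ell_{j+1}+(4j+d)\ell_j+A_j\ell_{j-1},\qquad A_j=\sqrt{2j(2j+d-2)}.$$
Put $m=\lfloor M/2\rfloor$, $n=\lceil M^{1/3}\rceil$ and $A=\sqrt{M(M+d)}$, so that $r_*^2=2M+d+2A$. Let $\chi_j=\sin^2(\pi(m-j)/n)$ for $m-n\le j\le m$, and $\chi_j=0$ otherwise. Then $q=\sum\chi_j\ell_j$ lies in $V$, and $\|q\|^2=3n/8$.

For $m-n\le j\le m+1$ we have $|2j-M|\le3n$. Therefore
$$|A_j-A|\le|A_j^2-A^2|/A=O(n(M+d)/A)=O(r_*M^{-1/6}).$$
The coefficient of $\ell_j$ in $(|x|^2-r_*^2)q$ vanishes unless $m-n\le j\le m$. In that range it equals
$$A(\chi_{j+1}-2\chi_j+\chi_{j-1})+O(r_*M^{-1/6})=O(r_*M^{-1/6}),$$
because the second differences are $O(n^{-2})$. All constants are absolute. So $p=q/\|q\|$ satisfies $\|(|x|^2-r_*^2)p\|=O(r_*M^{-1/6})$. Conclude with $\big||x|^2-r_*^2\big|\ge r_*\big||x|-r_*\big|$. ∎

### C. Proof of Lemma 2

For $y=|x|^2$, Mehler's formula on the diagonal reads $F_y(z)=\sum_jD_jz^j$, where $D_j=\sum_{|\nu|=j}h_\nu(x)^2\ge0$. Since $k=D_0+\dots+D_M$, we obtain (2).

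Differentiating (2) in $y$ gives $\sum_jK_j'(y)z^j=zF_y(z)/(1-z^2)$, whose coefficients are nonnegative. Differentiating $F_y$ in $z$ gives
$$\frac{1+z}{1-z}\,z\,\partial_zF_y=\frac{dz^2}{(1-z)^2}F_y+\frac{yz}{1-z^2}F_y .$$
The first term on the right also has nonnegative coefficients. Comparing the coefficients of $z^M$,
$$yK_M'(y)\le MD_M+2\sum_{j<M}jD_j\le2MK_M(y).\qquad∎$$

### D. Proof of Theorem 1

Put $v=sM^{-1/6}/r_*$, so that $4Mv=sW$. By Lemma 2, the nonconstant polynomial $K_M$ is strictly increasing on $[0,\infty)$, and
$$K_M(r_*^2e^{2v})\le\Lambda e^{sW},\qquad K_M(r_*^2e^{-2v})\ge\Lambda e^{-sW}.\tag{4}$$

(a) Since $r_*+sM^{-1/6}\le r_*e^v$, Lemma 1(a) and (4) give $\theta(\Lambda e^{sW})\ge1-e^{-s^{3/2}}$. Apply Proposition 1(a).

(b) Let $L=\Lambda e^{-sW}$, and first suppose $v\le1$. If $k(x)\le L$, then (4) gives
$$|x|\le r_*e^{-v}\le r_*-\tfrac12sM^{-1/6}.$$
Lemma 1(b) and Chebyshev's inequality give $\theta(L)\le4C_0/s^2$. Proposition 1(b) now proves the claim with $C=2\sqrt{C_0}$.

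For $v>1$, note that $D_j\ge0$ implies
$$\Lambda\le t^{-M}F_{r_*^2}(t),\qquad0<t<1.\tag{5}$$
Take $t=M/r_*^2$, so that $t\le1/4$ and $dt\le M$. Then $t^{-M}\le4^M(1+d/M)^M\le4^MN$ and $\log F_{r_*^2}(t)\le2M/15+M$. Thus $\Lambda\le e^{3M}N$. It follows that $R\le\Lambda e^{-4M}<N$, and so $\lambda_R=0$. ∎

### E. Proof of Proposition 2

(a) Use (5) with $t=e^{-1/M}$, noting that $r_*^2\le4M+2d$ and $t/(1+t)\le1/2$. This gives $\log\Lambda\le2M+O(\log(M+1))$.

Conversely, take $p$ from Lemma 1(b) and $s=\sqrt{2C_0}$. At least half the mass of $p^2d\mu$ lies in the shell $\big||x|-r_*\big|\le sM^{-1/6}$. There $p^2\le k\le\Lambda e^{sW}$, so
$$\tfrac12\le\Lambda e^{sW}\,\mathrm{Prob}(|x|\ge r_*-sM^{-1/6})\le\Lambda e^{-2M+O(M^{1/3})}.$$

(b) The upper bound follows from (5). For the lower bound, put $\rho=(1+\sqrt{1+\kappa})^2$ and
$$g(t)=-\frac\kappa2\log(1-t^2)+\frac{\rho t}{1+t},\qquad m(t)=tg'(t)=\frac{\kappa t^2}{1-t^2}+\frac{\rho t}{(1+t)^2}.$$
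The function $m$ increases from $0$ and reaches $1$ at some $t_*\in(0,1]$. Here $t_*=1$ only if $\kappa=0$, in which case $g$ is continuous at $1$.

Fix $t<t_*$ and $y=r_*^2$. The probability distribution $j\mapsto t^jD_j/F_y(t)$ has mean $t\partial_t\log F_y=(m(t)+o(1))M$ and variance $(t\partial_t)^2\log F_y=O(M)$. So half its mass lies on indices $j=(m(t)+o(1))M$, and these are at most $M$ for large $M$. Hence
$$\Lambda\ge\tfrac12F_y(t)\,t^{-(m(t)+o(1))M}.$$
Thus $\liminf M^{-1}\log\Lambda\ge g(t)-m(t)\log t$. Let $t\uparrow t_*$.

(c) Let $y=r_*^2\ge d+1$. Logarithmic differentiation of (2) gives $K_0=1$ and
$$jK_j=\sum_{i=1}^jb_iK_{j-i},\qquad b_i=1+d\,1_{\{i\text{ even}\}}+(-1)^{i-1}iy .$$
Here $|b_i|\le ib_1$. Put $q=2M/d\le1/8$. Suppose that $j\le M$ and that $K_{i-1}\le qK_i$ for $1\le i<j$. Then
$$\Big|\frac{jK_j}{b_1K_{j-1}}-1\Big|\le\sum_{i\ge2}iq^{i-1}\le3q .$$
This implies $jK_j\ge dK_{j-1}/2$, and hence $K_{j-1}\le qK_j$. By induction, the display holds for all $j\le M$. Multiplying gives
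$$\Lambda=\frac{(y+1)^M}{M!}e^{O(M^2/d)}.$$
Finally, $N=(d^M/M!)\,e^{O(M^2/d)}$ and $\log((y+1)/d)=2\sqrt{M/d}+O(M/d)$. ∎

### F. Proof of Proposition 3

Let $\varphi_n=(2\pi)^{-1/4}e^{-x^2/4}h_n$, $\Pi(x,y)=\sum_{n\le M}\varphi_n(x)\varphi_n(y)$ and $a_u=2\sqrt M+uM^{-1/6}$. We use the classical edge asymptotics [14, Section 3.7]. Locally uniformly in $u$ and $v$,
$$M^{1/12}\varphi_n(a_u)\to\mathrm{Ai}(u)\quad(n=M,M+1),\qquad M^{-1/6}\Pi(a_u,a_v)\to\mathcal A(u,v).$$
Since $\mathcal A(u,u)>0$, it follows that
$$\log k(a_u)=2M+2uM^{1/3}+O(\log M).\tag{6}$$

By Lemma 2, $\{k\le k(a_u)\}=[-a_u,a_u]$. So $1-\theta(k(a_u))$ is the norm of the operator with kernel $\Pi$ on $L^2(|x|>a_u)$. For $S>|u|$, Lemma 1(a) shows that restricting further to $|x|\le a_{S+1}$ changes this norm by at most $e^{-S^{3/2}}$.

Two intervals remain. For $x$ and $y$ in different intervals, the Christoffel–Darboux formula gives
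$$\Pi(x,y)=\sqrt{M+1}\,\frac{\varphi_{M+1}(x)\varphi_M(y)-\varphi_M(x)\varphi_{M+1}(y)}{x-y}=O(M^{-1/6}).$$
Thus the off-diagonal blocks tend to zero. After rescaling and reflection, both diagonal blocks converge in norm to $\mathcal A$ on $L^2(u,S+1)$. Letting $S\to\infty$,
$$\theta(k(a_u))\to\Theta(u):=1-\|\mathcal A_u\|.$$
The function $\Theta$ is continuous because each $\mathcal A_u$ is Hilbert–Schmidt.

Take $u<s<v$. By (6), $R/(k(a_u)\log N)\to\infty$ and $R/k(a_v)\to0$. Apply Proposition 1(a) with $L=k(a_u)$ and Proposition 1(b) with $L=k(a_v)$, and then let $u,v\to s$. For every $\epsilon>0$,
$$\mathrm{Prob}(\lambda_R<\Theta(s)-\epsilon)\to0,\qquad\limsup E[\min(\lambda_R,1)]\le\Theta(s).$$
Together these give $\min(\lambda_R,1)\to\Theta(s)$ in $L^1$. Since $\Theta(s)<1$, the claim follows. ∎

### G. Proof of Theorem 2

Constants may now depend on the fixed parameters, and "w.h.p." means with probability tending to one. Put
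$$S_a(p)=\max_{|x|\le a}|p(x)|e^{-|x|^2/4}.$$

**Lemma 3.** *Let $0<a=a_M\le M$ satisfy $a^2/\log M\to\infty$. Fix $\epsilon>0$ and a unit vector $\xi$.*

*(a) If $R\ge e^{(1+\epsilon)a^2/2}$, then w.h.p. $\sum_ip(x_i)^2\ge e^{a^2/2}S_a(p)^2$ for all $p\in V$.*

*(b) If $R\le e^{a^2/2}$, then w.h.p. $|\xi'x_i|\le a$ for all $i$.*

*Proof.* Part (b) follows from $\mathrm{Prob}(|\xi'x|>a)\le e^{-a^2/2}/a$.

For (a), take a grid of mesh $1/a$, and let $\Omega$ be the union of its cubes that meet the ball $|x|\le a$. On each cube the Gaussian density varies by a bounded factor. Expanding in Legendre polynomials shows that the maximum of $p^2$ on a cube is at most $(M+1)^{2d}$ times its average. Hence, for some $Q=M^{O(1)}$,
$$p(x)^2e^{-|x|^2/2}\le Q\,E[p^21_\Omega],\qquad x\in\Omega.$$
So the space $\{p1_\Omega:p\in V\}$ has inverse Christoffel function at most $L=O(Qe^{a^2/2})$ everywhere. For this space $\theta(L)=1$, and $R/(L\log N)\to\infty$. Proposition 1(a) gives, w.h.p. and for all $p$,
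$$\sum_ip(x_i)^2\ge\frac R2E[p^21_\Omega]\ge\frac R{2Q}S_a(p)^2\ge e^{a^2/2}S_a(p)^2.\qquad∎$$

We also need a weighted Bernstein–Walsh inequality. Both this inequality and the extremal construction below are standard devices of potential theory [11]. Suppose $q$ is a univariate polynomial of degree at most $M$, with $|q(x)|\le Se^{x^2/4}$ on $[-a,a]$. For $\zeta=\frac a2(w+w^{-1})$ with $|w|\ge1$,
$$|q(\zeta)|\le S|w|^M\exp\Big(\frac{a^2}8\operatorname{Re}(1+w^{-2})\Big).\tag{7}$$
Indeed, $q(\zeta)w^{-M}e^{-a^2(1+w^{-2})/8}$ is analytic for $|w|\ge1$, including at infinity. Its modulus is at most $S$ on $|w|=1$, so the maximum principle applies.

**Monomial basis: sufficiency.** Put $\varrho=\sqrt d/\sigma_X$ and $a_0=(4M\varrho)^{1/3}$, so that $a_0^2/2=(2dM^2/\sigma_X^2)^{1/3}$. Let $a=(1+\epsilon)a_0$. For $p=\alpha'\phi$, the number $|\alpha|^2$ is the average of $|p(z)|^2$ over the torus $|z_1|=\dots=|z_d|=1/\sigma_X$.

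Write a point of the torus as $z=x_0+\zeta\xi$, where $\xi$ is a real unit vector parallel to $\operatorname{Im}z$, $x_0\perp\xi$ is real, and $\zeta\in\mathbb C$. Then $|x_0|^2+|\zeta|^2=\varrho^2$. Apply (7) to $q(t)=p(x_0+t\xi)$ on $[-\tilde a,\tilde a]$, with $\tilde a=\sqrt{a^2-\varrho^2}$ and $S=e^{\varrho^2/4}S_a(p)$.

The relation $\zeta=\frac{\tilde a}2(w+w^{-1})$ gives $\log|w|\le\varrho/\tilde a$ and $|1+w^{-2}|\le2\varrho/\tilde a$. Therefore
$$|\alpha|^2\le S_a(p)^2e^{2M\varrho/a+O(a)}.$$
If $R\ge e^{(1+\epsilon)a^2/2}$, then (1) and Lemma 3(a) give, w.h.p.,
$$\log\|P^R\|\le2M\varrho/a-a^2/2+O(a)\to-\infty .$$

**Monomial basis: necessity.** Let $a=(1-\epsilon)a_0$, $R\le e^{a^2/2}$ and $\xi=(1,\dots,1)'/\sqrt d$. Take $p(x)=\mathsf T_M(\xi'x/a)$, where $\mathsf T_M$ is the Chebyshev polynomial. By Lemma 3(b), w.h.p. $\sum_ip(x_i)^2\le R$. Evaluating $p$ at $(\mathrm i,\dots,\mathrm i)/\sigma_X$ gives
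$$\sqrt N|\alpha|\ge|\mathsf T_M(\mathrm i\varrho/a)|\ge\sinh\big(M\operatorname{arcsinh}(\varrho/a)\big).$$
So, w.h.p.,
$$\log\|P^R\|\ge2M\varrho/a-a^2/2-O(\log M)\to\infty .$$
Letting $\epsilon\to0$ proves part (a).

**Hermite basis: sufficiency.** Now $|\alpha|=\|p\|$. Fix $c>0$ and put $a^2=2cM$. Define $g(x)=0$ for $|x|\le a$, and $g(x)=v-\frac c2\sinh v$ for $|x|=a\cosh(v/2)$ with $v>0$. Applying (7) on lines through the origin, with $w=e^{v/2}$, gives
$$p(x)^2e^{-|x|^2/2}\le S_a(p)^2e^{Mg(x)},\qquad x\in\mathbb R^d.$$
Since $g\le I(c)$ and $\int e^g\,dx=O(a^d)$, we get $\|p\|^2\le S_a(p)^2e^{MI(c)+O(\log M)}$. By Lemma 3(a), if $R\ge e^{(1+\epsilon)cM}$, then w.h.p.
$$\log\|P^R\|\le M(I(c)-c)+o(M).\tag{8}$$

**Hermite basis: necessity.** We claim that if $R\le e^{cM}$, then w.h.p.
$$\log\|P^R\|\ge M(I(c)-c)-o(M).\tag{9}$$
For $c\ge2$, take $p=1$ in (1).

For $c<2$, keep $a^2=2cM$. Let $\varpi$ be the law of $\cos\vartheta$, where $\vartheta\in[0,\pi]$ has density $(1-\frac c2\cos2\vartheta)/\pi$. For $z=(w+w^{-1})/2$ with $|w|>1$,
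$$\log|z-\cos\vartheta|=\log|w/2|-2\sum_{n\ge1}\frac{\operatorname{Re}(w^{-n})\cos n\vartheta}n .$$
Integrating,
$$U(z):=\int\log|z-y|\,d\varpi(y)=\log|w/2|+\frac c4\operatorname{Re}w^{-2}.$$
The right side extends continuously to $z\in[-1,1]$.

Let $y_j$ be the $j/M$ quantile of $\varpi$, and put $U_M(z)=M^{-1}\sum_{j=1}^M\log|z-y_j|$. Then $U_M\to U$ locally uniformly off $[-1,1]$. For real $x$ and $t>0$ we have $U_M(x)\le U_M(x+\mathrm it)$. Letting $M\to\infty$ and then $t\to0$ shows that $U_M\le U+o(1)$ uniformly on $[-1,1]$.

Define
$$q(x)=(2e^{c/4})^M\prod_{j=1}^M(x/a-y_j).$$
The two estimates on $U_M$ give
$$q(x)^2e^{-x^2/2}\le e^{o(M)}\quad\text{uniformly for }|x|\le a,$$
$$q(x)^2e^{-x^2/2}=e^{M(v-\frac c2\sinh v)+o(M)}\quad\text{for }x=a\cosh(v/2),$$
the second locally uniformly in $v>0$. The maximizer in $I(c)$ is positive, so integrating near it gives $\|q\|^2\ge e^{MI(c)-o(M)}$. The first estimate gives $E[q^21_{\{|x|\le a\}}]\le e^{o(M)}$.

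Take $p(x)=q(\xi'x)$ for a unit vector $\xi$. By Lemma 3(b) and Markov's inequality, w.h.p. $\sum_ip(x_i)^2\le MRe^{o(M)}$. Substituting in (1) proves (9).

Finally, let $c_b$ solve $c-I(c)=b$. Apply (8) with $c>c_b$ and (9) with $c<c_b$. Letting $c\to c_b$ and $\epsilon\to0$ gives $M^{-1}\log R^*(\delta)\to c_b$. ∎
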